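# A nearly instance-optimal variable dimension strategy for Gaussian sketching in linear least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Levenberg-Marquardt methods whose steps are computed exactly in Gaussian random subspaces. Apart from a fixed overhead, the cost of a step grows between linearly and quadratically with the dimension of the subspace. We propose a rule that selects the dimension and the regularization parameter from the observed decrease per unit of cost. On linear problems, we compare it with the best strategy that knows the problem and chooses the dimension, the regularization and the steplength before each sketch is drawn. If $\varepsilon^\delta$ is below an absolute constant, the rule reduces the objective by the factor $\varepsilon$ at an expected cost of at most $C(1+1/\delta)$ times the budget that the best strategy needs to reduce the expected objective by $\varepsilon^{1+\delta}$. The constant $C$ is absolute. We also exhibit problems on which every fixed dimension is polynomially more expensive. For nonlinear problems with Lipschitz Jacobian and a uniform regularity condition, we prove a cost bound, without a claim of optimality.

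## 1. Introduction

We consider random subspace methods for the least-squares problem
$$
\min_{x\in\mathbb R^n} f(x)=\tfrac12\|F(x)\|^2,\tag{1.1}
$$
where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J(x)$, and $\|\cdot\|$ is the 2-norm. Each step minimizes a Levenberg-Marquardt model on a random subspace of dimension $\ell$. Small subspaces give cheap steps, and large ones give better steps. We ask whether $\ell$ can be chosen during the run so that the total cost is close to that of the best choice for the problem at hand.

A general framework for these methods is due to Cartis, Fowkes and Shao [3]. Bellavia, Malaspina and Morini [1] let the dimension vary according to the Armijo condition and the accuracy of the step in the full Gauss-Newton model. Other adaptive rules follow the rank of a sketched Hessian [4], monitor the part of the gradient retained by the subspace [10], or enlarge the sketch until it is comparable with an effective dimension [11, 12]. For linear problems and a fixed dimension, the undamped iteration is a sketch-and-project method [7], whose rate is estimated from the spectrum in [6]. For subspace gradient descent, complexity bounds are optimized over the dimension in [13]. Worst-case lower bounds for matrix-vector algorithms are given in [5].

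Our starting point is the numerical study in [1], which suggests that the best dimension depends strongly on the problem and that varying it pays off. The analyses cited above do not compare the cost of an adaptive rule with that of the best schedule on the same problem. To our knowledge, no such comparison is available.

We give one for linear residuals and Gaussian sketches. Let $\mathrm{OPT}(\varepsilon)$ be the least budget with which some strategy reduces the expected value of $f$ by the factor $\varepsilon$. The strategy knows the problem and the past, and it chooses the dimension, the regularization parameter and a steplength in $[0,1]$ before drawing each sketch. Under Assumption 2.1 on the cost of a step, our algorithm finds a point with $f\le\varepsilon f(x_0)$, and
$$
\mathbb E[\text{cost}]\le C\,\frac{\log(1/\varepsilon')}{\log(\varepsilon/\varepsilon')}\,\mathrm{OPT}(\varepsilon')
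\qquad\text{for all }0<\varepsilon'\le e^{-25}\varepsilon .\tag{1.2}
$$
The constant $C$ does not depend on the matrix, its dimensions, the right-hand side or the starting point. The factor multiplying $\mathrm{OPT}$ is $C(1+1/\delta)$ for $\varepsilon'=\varepsilon^{1+\delta}$, and it is logarithmic in $1/\varepsilon$ for $\varepsilon'=e^{-25}\varepsilon$.

The main difficulty is that a step can decrease $f$ and still make the problem much harder. Random steps transfer part of the residual to directions with small singular values, from which it is expensive to remove. We prove a lower bound on this transfer for every strategy. We then show that the bound is nearly attained by aiming at a constant rate of decrease per unit of cost, with the largest regularization and the smallest dimension that sustain this rate.

Several ingredients are classical. Choosing the regularization through a prescribed relative decrease goes back to Hanke [9], and doubling the sketch after a failed progress test is used in [11, 12]. Second-moment recursions in an eigenbasis are familiar from stochastic gradient methods [2], and Lemma 3.3(iv) is the usual argument for the randomized range finder [8]. Our results are theoretical. The constants are large, and we report no numerical experiments.

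In Section 2 we introduce the algorithm and its basic properties. In Section 3 we prove the lower bound, the upper bound and (1.2). In Section 4 we show that neither a fixed dimension nor a prescribed full first step can give such a result. Section 5 treats nonlinear residuals. The appendix collects facts on Gaussian matrices and one deferred proof.

## 2. An algorithm with random reduced models and a cost-driven size

A *sketch of size $\ell$* is a matrix $M\in\mathbb R^{\ell\times n}$ with independent $\mathcal N(0,1/\ell)$ entries. We put no upper limit on $\ell$. Given $x$ and $\mu\ge0$, let $\widehat s=\widehat s(M,\mu)$ be the minimum-norm solution of
$$
\min_{\widehat s\in\mathbb R^\ell}\ \|F(x)+J(x)M^T\widehat s\|^2+\mu\|\widehat s\|^2 .\tag{2.1}
$$
We write the minimum as $\|F(x)\|^2-\widehat D(\mu)$. The normal equations give
$$
\widehat D(\mu)=\|J(x)M^T\widehat s\|^2+\mu\|\widehat s\|^2 .\tag{2.2}
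$$
Let $c(\ell)>0$ be the cost of forming and solving a reduced model of size $\ell$.

**Assumption 2.1.** There is an integer $\ell_{\min}\ge1$ such that $c$ is constant on $\{1,\dots,\ell_{\min}\}$ and
$$
\frac{\ell'}{\ell}\le\frac{c(\ell')}{c(\ell)}\le\Big(\frac{\ell'}{\ell}\Big)^2\qquad\text{for }\ell_{\min}\le\ell\le\ell'.
$$

Up to a factor 4, this covers every cost $a_0+a_1\ell+a_2\ell^2$ with nonnegative coefficients and $a_1+a_2>0$. Indeed, set $v(\ell)=a_1\ell+a_2\ell^2$, let $\ell_{\min}$ be the first positive integer with $v\ge a_0$, and take $c(\ell)=v(\max\{\ell,\ell_{\min}\})$. The cost used in [1] for direct solves has this form.

One iteration uses two independent sketches. The first selects the regularization and the second gives the step. Singular values $\sigma_j(\cdot)$ are listed in nonincreasing order and padded with zeros.

> **Algorithm 2.1. The $k$-th iteration**
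>
> Given $x_k$, a size $\ell$ divisible by 32, and $\rho\in(0,1/4]$. If $F(x_k)=0$, set $x_{k+1}=x_k$ and return.
>
> **Step 1.** Draw a sketch $M$ of size $\ell$. Compute
> $$\widehat\mu=\sup\{\mu>0:\widehat D(\mu)\ge\rho\|F(x_k)\|^2\},\qquad \xi=\sigma_{\ell/2}(J(x_k)M^T)^2,$$
> with $\widehat\mu=0$ if the set is empty. If $\widehat\mu\le\xi$, set $x_{k+1}=x_k$ and return.
>
> **Step 2.** Draw a new sketch $M'$ of size $\ell$ and let $s_k=M'^T\widehat s(M',\widehat\mu)$. Set $x_{k+1}=x_k+s_k$ if this does not increase $f$, and $x_{k+1}=x_k$ otherwise.

Step 1 needs one singular value decomposition of the reduced Jacobian, and we charge $2c(\ell)$ for the whole iteration. The iteration is *successful* if $f(x_{k+1})\le e^{-\rho/2}f(x_k)$. The next algorithm makes $\rho$ proportional to the cost.

> **Algorithm 2.2. A run with budget parameter $T$**
>
> Given $x_0$ with $F(x_0)\ne0$, $\varepsilon\in(0,1)$ and $T\ge c(1)$. Set $L=\log(12/\varepsilon)$ and $\ell=32\ell_{\min}$.
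>
> **Step 1.** If the current point has $f\le e^{-L}f(x_0)$, return it. If $c(\ell)>T/(1000L)^2$, go to Step 4.
>
> **Step 2.** Perform a *block* of $N(\ell)=\lceil\sqrt{T/c(\ell)}\rceil$ iterations of Algorithm 2.1, with size $\ell$ and $\rho=\rho(\ell)=Lc(\ell)/T$.
>
> **Step 3.** The block *passes* if it multiplied $f$ by at most $e^{-\rho(\ell)N(\ell)/16}$. Otherwise it *fails*, and $\ell$ is doubled. Go to Step 1.
>
> **Step 4.** Let $\ell^\sharp$ be the largest size with $c(\ell^\sharp)\le T$. Compute one step from (2.1) with size $\ell^\sharp$ and $\mu=0$. Accept it unless it increases $f$, and return.

The *restarted algorithm* performs independent runs from $x_0$ with $T=c(1),2c(1),4c(1),\dots$, until one returns a point with $f\le\varepsilon f(x_0)$. Its only parameters are $\varepsilon$ and the cost function. It accesses the Jacobian only through the products $J(x)M^T$.

We now fix the spectral notation at a point $x$. Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $J(x)J(x)^T$, and let $y$ be the coordinate vector of $F(x)$ in a corresponding orthonormal eigenbasis. Set
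$$
\Lambda(j)=\sum_{i>j}\lambda_i,\qquad D(\mu)=\sum_i\frac{\lambda_i}{\lambda_i+\mu}\,y_i^2 .
$$
The minimum of the full model $\|F(x)+J(x)s\|^2+\mu\|s\|^2$ is $\|y\|^2-D(\mu)$.

The first lemma explains the test $\widehat\mu>\xi$. Part (i) holds even if the size is too small for the problem.

**Lemma 2.2.** Consider Algorithm 2.1 at a point with $y\ne0$, and let $\lambda>0$ satisfy
$$
\sum_{i:\lambda_i\ge\lambda}y_i^2\ge\tfrac12\|y\|^2.\tag{2.3}
$$

(i) It holds that $\mathbb E\big[\mathbf 1_{\{\widehat\mu>\xi\}}D(\widehat\mu)/\widehat\mu\big]\le150\rho^2\|y\|^2/\lambda$.

(ii) Suppose that $\rho\Lambda(\ell/4)\le10^{-4}\ell\lambda$. Then, with probability at least $3/8$, Step 2 is reached, $\widehat\mu\ge\lambda/(96\rho)$, and the model decrease (2.2) for $M'$ is at least $\rho\|y\|^2$.

*Proof.* We omit the argument $x$. By (2.3), $D(\lambda/(4\rho))\ge\rho\|y\|^2$. Hence $D(\mu^*)=\rho\|y\|^2$ for some $\mu^*\ge\lambda/(4\rho)$. Let $s^*\neq0$ minimize the full model with parameter $\mu^*$, and put
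$$
v=s^*/\|s^*\|,\qquad g=Mv,\qquad Z=J(I-vv^T)M^T .
$$
Then $g\sim\mathcal N(0,I/\ell)$ is independent of $Z$, and $JM^T=Jvg^T+Z$. Since $J^T(F+Js^*)=-\mu^*s^*$, we have $Z^T(F+Js^*)=0$.

Let $\Pi$, chosen as a function of $Z$, be the orthogonal projector onto $\ell/2$ eigenvectors of $Z^TZ$ with the smallest eigenvalues. The matrices $Z$ and $JM^T$ differ by rank at most one, so $\|Z\Pi\|^2\le\xi$. Set $\chi=\|\Pi g\|^2$. Then $\ell\chi$ is chi-squared with $\ell/2$ degrees of freedom, and (A.2) gives $\mathbb E\chi^{-2}\le9$.

At the point $\|s^*\|\Pi g/\chi$, the objective in (2.1) is at most
$$
\|F+Js^*\|^2+\frac{\xi+\mu}{\chi}\|s^*\|^2 .
$$
Thus $\widehat D(\mu)\ge\rho\|y\|^2$ whenever $\xi+\mu\le\chi\mu^*$. This proves
$$
\widehat\mu+\xi\ge\chi\mu^*.\tag{2.4}
$$

(i) If $\widehat\mu>\xi$, then $\mu^*/\widehat\mu\le2/\chi$. The function $D(\mu)$ is decreasing and $\mu D(\mu)$ is increasing. Therefore
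$$
\frac{D(\widehat\mu)}{\widehat\mu}\le\max\Big\{1,\frac{\mu^*}{\widehat\mu}\Big\}^2\frac{D(\mu^*)}{\mu^*}\le(1+4\chi^{-2})\frac{4\rho^2\|y\|^2}{\lambda},
$$
and the claim follows by taking expectations.

(ii) Write $JM^T$ in the eigenbasis and delete its first $\ell/4$ rows. The remaining matrix has at least $\ell/4$ squared singular values not smaller than $\xi$, and its expected squared Frobenius norm is $\Lambda(\ell/4)$. Hence $\mathbb E\xi\le4\Lambda(\ell/4)/\ell$. Markov's inequality gives
$$
\mathbb P(\xi>\mu^*/24)\le\tfrac1{16},\qquad\mathbb P(\chi\le1/12)\le\tfrac1{16}.
$$
Outside these two events, (2.4) yields $\widehat\mu>\mu^*/24\ge\max\{\xi,\lambda/(96\rho)\}$.

Regard $M'$ as drawn in all cases, and let $\widehat\mu'$ be the value that Step 1 would compute from it. By symmetry, $\widehat\mu'\ge\widehat\mu$ with probability at least $1/2$. If $\widehat\mu'\ge\widehat\mu>0$, the decrease for $M'$ at $\widehat\mu$ is at least $\rho\|y\|^2$. All the required events therefore hold with probability at least $1/2-1/8$. ∎

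We call an iteration *reliable* if its probability of success, conditional on the past, is at least $1/4$. A *false alarm* is a failed block whose iterations are all reliable. We denote by $K$ the total number of iterations in the blocks of a run, and by $\ell_k,\rho_k$ the parameters of iteration $k$.

**Lemma 2.3.** Let Assumption 2.1 hold.

(i) A run costs at most $34T$.

(ii) For every $k<K$, it holds that $\sum_{l=k}^{K-1}\rho_lf(x_l)\le18f(x_k)$.

(iii) A run contains a false alarm with probability at most $e^{-L}$.

(iv) Let $T^*\ge c(1)$, and suppose that every run with $T\ge T^*$ returns $f\le\varepsilon f(x_0)$ with probability at least $3/4$. Then the restarted algorithm has expected cost at most $204T^*$.

*Proof.* Call $\rho N$ the weight of a block. A block costs $2T/L$ times its weight, and every block satisfies
$$
N\ge1000L,\qquad \rho\le10^{-6},\qquad\rho N\le2L\sqrt{c(\ell)/T}\le1/500.\tag{2.5}
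$$
At most one block fails at each size, and $c$ at least doubles with the size. So the failed blocks, together with any one further block, have total weight at most $1/100$.

(i) A block is started only if $f>e^{-L}f(x_0)$. The passed blocks before the last block therefore have total weight at most $16L$, and cost at most $32T$. The other blocks cost at most $T$, and so does Step 4.

(ii) The contribution of a passed block to the sum is at most 17 times its decrease of $f$, because $1-e^{-u/16}\ge u/17$ for $0\le u\le1/500$. The failed blocks and the block containing $k$ contribute at most $f(x_k)/100$.

(iii) Let $I_k=1$ if iteration $k$ is successful or is not reliable, and $I_k=0$ otherwise. Each $I_k$ has conditional mean at least $1/4$. In a false alarm, $\sum I_k<N/8$. By the Azuma-Hoeffding inequality, this has conditional probability at most $e^{-N/32}$ for each block.

At one size there are at most $16L/(\rho N)+1\le17N$ blocks, and different sizes have different $N$. The required probability is thus at most
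$$
\sum_{N\ge1000L}17Ne^{-N/32}\le\sum_{N\ge1000L}e^{-N/64}\le e^{-L}.
$$

(iv) The expected sum of the parameters $T$ is at most $2T^*+2T^*\sum_{j\ge0}2^j4^{-j}=6T^*$. ∎

## 3. Theoretical analysis for linear residuals

In this section $F(x)=Jx-b$, $r=\operatorname{rank}J$, $F(x_0)\ne0$, and Assumption 2.1 holds. The eigenbasis is now fixed, and $y_k$ denotes the coordinate vector of $F(x_k)$. We first specify the competitors.

**Definition 3.1.** At each iteration, a *strategy* either stops or chooses $\ell_k\ge1$, $\mu_k\ge0$ and $t_k\in[0,1]$. The choice may be randomized and may depend on $J$, $b$ and the whole past. A new sketch $M_k$ of size $\ell_k$ is then drawn, and
$$
x_{k+1}=x_k+t_kM_k^T\widehat s(M_k,\mu_k).
$$
The strategy has *budget* $B$ if $\sum_kc(\ell_k)\le B$ in every realization. We let $\mathrm{OPT}(\varepsilon)$ be the infimum of the budgets of strategies whose final point satisfies $\mathbb Ef\le\varepsilon f(x_0)$, with $\inf\emptyset=\infty$.

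Such steps never increase $f$. Consequently, a run of Algorithm 2.2 is itself a strategy, where the first sketch of each iteration is a step with $t=0$. Both methods of [1] are also strategies when stopped within a budget, provided that they use Gaussian sketches, exact solves, steplengths at most 1 and an Armijo constant at most $1/2$.

The definition excludes momentum, restarts and steps along earlier sketches. Accuracy is measured by $f$ itself, so the comparison concerns problems whose optimal residual is small relative to the initial one.

The next definition identifies what can be achieved with a given budget.

**Definition 3.2.** Let $B\ge c(1)$ and $h\ge1$, and let $\mathcal L$ be a set of sizes. Unless stated otherwise, $\mathcal L$ contains all sizes. Put
$$
p(\ell)=\min\{1/8,\ hc(\ell)/B\}.
$$
A size $\ell\in\mathcal L$ is *adequate* for an index $i\le r$ if
$$
c(\ell)\le B\qquad\text{and}\qquad p(\ell)\Lambda(4\ell)\le4\ell\lambda_i .
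$$
The indices that have an adequate size form a set $\{1,\dots,q\}$, possibly with $q=0$. For these indices let
$$
\psi_i=\min\Big\{\frac{hc(\ell)}{B\ell}:\ \ell\text{ adequate for }i\Big\},\qquad w_i=\frac{\psi_i}{\lambda_i}.
$$
Finally, define
$$
R(y)=\sum_{i>q}y_i^2+\Lambda(q)\sum_{i\le q}w_iy_i^2 .\tag{3.1}
$$

The first term of (3.1) is the part of the residual that no affordable size reduces quickly. The second measures what is transferred to that part while the other components are removed.

The sequences $\psi_i$ and $w_i$ are nondecreasing. If $\ell$ is adequate for $i$, then
$$
i+\frac{\Lambda(i)}{\lambda_i}=\sum_j\min\Big\{1,\frac{\lambda_j}{\lambda_i}\Big\}\le4\ell+\frac{\Lambda(4\ell)}{\lambda_i}\le\frac{5\ell}{p(\ell)}.\tag{3.2}
$$
Since $hc(\ell)/B\le8hp(\ell)$ for such a size, it follows that
$$
\sum_{i\le q}\psi_i\le40h,\qquad w_i\Lambda(q)\le40h\quad(i\le q).\tag{3.3}
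$$

We need the following properties of a single step.

**Lemma 3.3.** Fix $y,\ell,\mu$ and $t\in[0,1]$, and let $y^+$ be the residual after one step. Then $y^+=(I-tP)y$ for a random matrix $0\preceq P\preceq I$ of rank at most $\ell$. With $\pi_i=\mathbb EP_{ii}$, the following hold.

(i) For every $i$,
$$
\mathbb Ey_i^+=(1-t\pi_i)y_i,\qquad
\mathbb E(y_i^+)^2=\mathbb E[(1-tP_{ii})^2]\,y_i^2+t^2\sum_{j\ne i}\mathbb E[P_{ij}^2]\,y_j^2 .
$$

(ii) If $\mu>0$, then $\mathbb E(y_i^+)^2\le y_i^2+\lambda_iD(\mu)/(\ell\mu)$.

(iii) If $i\le r$ and $p\Lambda(4\ell)>4\ell\lambda_i$ for some $p>0$, then $\pi_i\le p$ and
$$
\mathbb EP_{ij}^2\ge\frac{\lambda_i}{\ell\lambda_j}(\pi_j-3p)_+^2\qquad(j\le r,\ j\ne i).
$$

(iv) If $\mu=0$, $t=1$, $1\le j\le r$ and $\ell\ge j+2$, then
$$
\mathbb E\|y^+\|^2\le\sum_{i>j}y_i^2+\frac{\Lambda(j)}{\ell-j-1}\sum_{i\le j}\frac{y_i^2}{\lambda_i}.
$$

*Proof.* See Appendix A.2. ∎

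We can now prove the lower bound.

**Theorem 3.4.** Let $B\ge c(1)$ and $h\ge1$. The final residual of every strategy with budget $B$ and sizes in $\mathcal L$ satisfies
$$
\mathbb E\|y_{\rm fin}\|^2\ge e^{-14h}R(y_0).
$$

*Proof.* Write $\mathcal E=\mathbb E\|y_{\rm fin}\|^2$ and $p_k=p(\ell_k)$. The number of iterations is bounded, and $\sum_kp_k\le h$. Let $\mathbb E_k$ denote expectation conditional on the past and on the choice at iteration $k$. Let $\pi_{k,j}$ be the corresponding value of $\pi_j$. For $j\le q$ define
$$
u_{k,j}=t_k(\pi_{k,j}-3p_k)_+|y_{k,j}|,\qquad\nu_j=\mathbb E\sum_k\frac{u_{k,j}^2}{\ell_k\lambda_j}.
$$
We use twice that $1-3p\ge e^{-4p}$ for $0\le p\le1/8$.

Let $i>q$. No size used by the strategy is adequate for $i$, so Lemma 3.3(i) and (iii) give
$$
\mathbb E_ky_{k+1,i}^2\ge e^{-4p_k}y_{k,i}^2+\lambda_i\sum_{j\le q}\frac{u_{k,j}^2}{\ell_k\lambda_j}.
$$
This also holds for $i>r$, where the component is constant. Multiply by $\exp(4\sum_{l\le k}p_l)$, which lies in $[1,e^{4h}]$ and is known before $M_k$ is drawn. Summing over $k$ and over $i>q$, we obtain
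$$
e^{4h}\mathcal E\ge\sum_{i>q}y_{0,i}^2+\Lambda(q)\sum_{j\le q}\nu_j.\tag{3.4}
$$

Now let $j\le q$. By Lemma 3.3(i),
$$
\mathbb E_k|y_{k+1,j}|\ge(1-t_k\pi_{k,j})|y_{k,j}|\ge e^{-4p_k}|y_{k,j}|-u_{k,j}.
$$
The same weighted summation gives
$$
|y_{0,j}|\le e^{4h}\Big(\mathbb E|y_{{\rm fin},j}|+\mathbb E\sum_ku_{k,j}\Big).
$$
By Lemma 3.3(iii), $u_{k,j}=0$ unless $\ell_k$ is adequate for $j$. An adequate size satisfies $\ell_k\le hc(\ell_k)/(B\psi_j)$, so the adequate sizes used by the strategy sum to at most $h/\psi_j$. The Cauchy-Schwarz inequality yields $(\mathbb E\sum_ku_{k,j})^2\le h\nu_j/w_j$. Therefore
$$
w_jy_{0,j}^2\le2e^{8h}\big(w_j\mathbb Ey_{{\rm fin},j}^2+h\nu_j\big).
$$
Multiply by $\Lambda(q)$, sum over $j\le q$, and use (3.3) and (3.4). This gives
$$
R(y_0)\le(e^{4h}+80he^{8h}+2he^{12h})\,\mathcal E\le e^{14h}\mathcal E .\qquad∎
$$

Algorithm 2.2 computes none of the quantities in Definition 3.2, yet its error is bounded in terms of the same $R(y_0)$.

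**Theorem 3.5.** Let $B\ge c(1)$, $1\le h\le L$ and $T\ge10^7LB/h$, and let $\mathcal L$ contain all sizes. The residual returned by Algorithm 2.2 satisfies
$$
\mathbb E\|y_{\rm out}\|^2\le2e^{-L}\|y_0\|^2+e^{8h}R(y_0).
$$

*Proof.* If $q=0$, then $R(y_0)=\|y_0\|^2$ and the claim is trivial. Assume $q\ge1$.

*Step 1: reliable sizes.* If a size below $\ell_{\min}$ is adequate for $i$, then so is $\ell_{\min}$. Hence the minimum defining $\psi_i$ is attained at the smallest adequate size $\ell(i)\ge\ell_{\min}$. Let $\bar\ell(i)$ be the size of the form $2^j\cdot32\ell_{\min}$ in $[32\ell(i),64\ell(i))$. It is nondecreasing in $i$. Assumption 2.1 and the bound on $T$ give
$$
c(\bar\ell(i))\le64^2c(\ell(i)),\qquad\frac{\rho(\bar\ell(i))}{\bar\ell(i)}\le64\cdot10^{-7}\psi_i.\tag{3.5}
$$

Let $i_k$ be the smallest index with $\sum_{i\le i_k}y_{k,i}^2\ge\|y_k\|^2/2$, and let $j_k=\max_{l\le k}i_l$. Suppose that iteration $k$ uses the size $\bar\ell(i)$, where $i_k\le i\le q$. By (2.5) and (3.5), $\rho_k\le8\cdot10^{-4}p(\ell(i))$. Adequacy then gives
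$$
\rho_k\Lambda(\bar\ell(i)/4)\le8\cdot10^{-4}\cdot4\ell(i)\lambda_i\le10^{-4}\bar\ell(i)\lambda_i.
$$
By Lemma 2.2(ii) with $\lambda=\lambda_i$, the iteration is reliable.

*Step 2: a stopping time.* Let $\tau$ be the first $k$ at which one of the following holds:

- (a) a false alarm has just ended;
- (b) $\sum_{i>q}y_{k,i}^2\ge\|y_k\|^2/4$;
- (c) $k=K$.

This stopping time is bounded by Lemma 2.3(i). Let $\ell_K$ denote the size held when the blocks end. If $k\le\tau$ and neither (a) nor (b) holds at $k$, then
$$
j_k\le q,\qquad\|y_k\|^2\le4\sum_{i=i_k}^qy_{k,i}^2,\qquad\ell_k\le\bar\ell(j_k).\tag{3.6}
$$
The first two claims follow from the definition of $i_k$ and the failure of (b). The third holds at $k=0$, and we proceed by induction. Suppose that a failed block of size $\ell\le\bar\ell(j_{k-1})$ ends at time $k$. By Step 1, equality would make it a false alarm. Thus $2\ell\le\bar\ell(j_{k-1})\le\bar\ell(j_k)$.

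*Step 3: the transfer between components.* For $k<\tau$, apply Lemma 3.3(ii), and then Lemma 2.2(i) with $\lambda=\lambda_{j_k}$. Since $\rho(\ell)/\ell$ is nondecreasing on the sizes used, (3.5) and (3.6) give, for every $i$,
$$
\mathbb E[y_{k+1,i}^2\mid\text{past}]\le y_{k,i}^2+\lambda_iz_k,\qquad z_k=10^{-3}w_{j_k}\rho_k\|y_k\|^2 .
$$
For $1\le a\le q+1$, define
$$
\tau_a=\min\{\tau,\ \inf\{k:i_k\ge a\}\},\qquad Z_a=\mathbb E\sum_{k<\tau_a}z_k .
$$
Then $\tau_1=0$ and $\tau_{q+1}=\tau$. Optional stopping yields
$$
\mathbb Ey_{\tau_a,i}^2\le y_{0,i}^2+\lambda_iZ_a.\tag{3.7}
$$

Set $w_0=0$ and write $w_{j_k}=\sum_{a\le j_k}(w_a-w_{a-1})$. For $j\le q$, Lemma 2.3(ii) gives
$$
\sum_{k<\tau_{j+1}}z_k\le0.018\sum_{a\le j}(w_a-w_{a-1})\|y_{\tau_a}\|^2\,\mathbf 1_{\{\tau_a<\tau\}}.
$$
If $\tau_a<\tau$, then $\|y_{\tau_a}\|^2\le4\sum_{i=a}^qy_{\tau_a,i}^2$ by (3.6). Taking expectations and using (3.7), we find
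$$
Z_{j+1}\le\frac V{10}+\sum_{a\le j}\beta_aZ_a,\qquad
V=\sum_{i\le q}w_iy_{0,i}^2,\qquad\beta_a=\frac{w_a-w_{a-1}}{10}\sum_{i=a}^q\lambda_i .
$$
By (3.3), $\sum_a\beta_a=\frac1{10}\sum_{i\le q}\psi_i\le4h$. Induction on $j$ gives
$$
Z_{j+1}\le\frac V{10}\prod_{a\le j}(1+\beta_a)\le\frac{e^{4h}V}{10}.
$$
Since $\Lambda(q)V\le R(y_0)$, (3.3) and (3.7) imply, for every $a\le q+1$,
$$
\mathbb ER(y_{\tau_a})\le R(y_0)+(1+40h)\Lambda(q)Z_a\le5he^{4h}R(y_0).\tag{3.8}
$$

*Step 4: the final Gauss-Newton step.* Suppose that neither (a) nor (b) holds at $\tau$, and that $\|y_\tau\|^2>e^{-L}\|y_0\|^2$. Then $\tau=K$ and the final step of size $\ell^\sharp$ is taken. Let $a$ be the smallest index with $c(\bar\ell(a))>T/(1000L)^2$. This index is deterministic. By (3.6), it exists and satisfies $a\le j_K$.

For $a\le i\le q$ and $\ell=\ell(i)$, we claim that
$$
\ell^\sharp\ge12\ell/p(\ell).\tag{3.9}
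$$
Indeed, $T<c(2\ell^\sharp)$ implies $\ell^\sharp/\ell\ge\frac12\sqrt{T/c(\ell)}$. If $p(\ell)=1/8$, the claim follows from $T\ge10^7B\ge10^7c(\ell)$. Otherwise, (3.5) and the definition of $a$ give
$$
p(\ell)\frac{\ell^\sharp}{\ell}\ge\frac h{2B}\sqrt{Tc(\ell)}\ge\frac{hT}{128000\,LB}\ge12 .
$$

By (3.2) and (3.9), $q\le5\ell^\sharp/12$ and $\ell^\sharp\ge96$. Since $\psi_i\ge p(\ell(i))/\ell(i)$, we obtain
$$
\frac1{\ell^\sharp-q-1}\le\frac2{\ell^\sharp}\le\frac{\psi_i}6\qquad(a\le i\le q).
$$
For the remaining indices, we use the monotonicity of $f$ and (3.6) at time $\tau_a$, where $i_{\tau_a}\ge a$:
$$
\sum_{i<a}\frac{y_{\tau,i}^2}{\lambda_i}\le\frac{\|y_{\tau_a}\|^2}{\lambda_a}\le4\sum_{i=a}^q\frac{y_{\tau_a,i}^2}{\lambda_i}.
$$
Lemma 3.3(iv) with $j=q$ now bounds the conditional expectation of $\|y_{\rm out}\|^2$ by $R(y_\tau)+R(y_{\tau_a})$.

*Step 5: conclusion.* Case (a) contributes at most $e^{-L}\|y_0\|^2$ to the expectation, by Lemma 2.3(iii). In case (b), $\|y_{\rm out}\|^2\le4R(y_\tau)$. Otherwise, either $\|y_{\rm out}\|^2\le e^{-L}\|y_0\|^2$ or the bound of Step 4 applies. By (3.8),
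$$
\mathbb E\|y_{\rm out}\|^2\le2e^{-L}\|y_0\|^2+25he^{4h}R(y_0),
$$
and $25h\le e^{4h}$. ∎

Combining the two bounds gives the main result.

**Theorem 3.6.** There is an absolute constant $C$ with the following property. Let $F(x)=Jx-b$ with $F(x_0)\ne0$, and let Assumption 2.1 hold. Let $\varepsilon\in(0,1)$ and $0<\varepsilon'\le e^{-25}\varepsilon$, suppose that $\mathrm{OPT}(\varepsilon')<\infty$, and put
$$
\mathcal C=\frac{\log(1/\varepsilon')}{\log(\varepsilon/\varepsilon')}\,\mathrm{OPT}(\varepsilon').
$$

(i) For every $T\ge C\mathcal C$, Algorithm 2.2 is a strategy with budget $34T$ whose output satisfies $\mathbb Ef\le\varepsilon f(x_0)/4$.

(ii) The restarted algorithm returns a point with $f\le\varepsilon f(x_0)$ almost surely, at expected cost at most $C\mathcal C$.

*Proof.* Take
$$
B=2\,\mathrm{OPT}(\varepsilon')\ge c(1),\qquad h=\min\{L,\tfrac1{25}\log(\varepsilon/\varepsilon')\}\ge1.
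$$
Then $LB/h\le50\,\mathcal C$. Theorem 3.4 gives $R(y_0)\le e^{14h}\varepsilon'\|y_0\|^2$. Moreover, $e^{22h}\varepsilon'\le e^{-3h}\varepsilon\le\varepsilon/12$, and $e^{-L}=\varepsilon/12$. Theorem 3.5 therefore proves (i) for $T\ge5\cdot10^8\,\mathcal C$.

By Markov's inequality, each such run returns $f\le\varepsilon f(x_0)$ with probability at least $3/4$. Lemma 2.3(iv) proves (ii). ∎

We do not know whether a constant factor is possible with $\varepsilon'=\varepsilon$ on every instance. It is possible if, for each matrix, the comparison is made with the hardest consistent right-hand side.

**Corollary 3.7.** Let $J\ne0$ and $\varepsilon\le e^{-15}$, and let Assumption 2.1 hold. Let $\mathrm{OPT}_J(\varepsilon)$ be the supremum of $\mathrm{OPT}(\varepsilon)$ over nonzero initial residuals in the range of $J$. On every consistent system with matrix $J$, the restarted algorithm has expected cost at most $C\,\mathrm{OPT}_J(\varepsilon)$, with $C$ absolute.

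*Proof.* Take $B=2\,\mathrm{OPT}_J(\varepsilon)$, which is at most $2c(r)$, and $h=\frac1{15}\log(1/\varepsilon)$. If $q<r$, Theorem 3.4 applied to the $r$-th coordinate vector gives $\varepsilon\ge\varepsilon^{14/15}$, which is false. So $q=r$, and $R(y_0)=0$ for every consistent system. Since $L/h\le18$, the claim follows from Theorem 3.5, Markov's inequality and Lemma 2.3(iv). ∎

## 4. Comparison with other choices of the size

We first show that varying the size can give a polynomial saving. This holds even if the fixed size is the best one and the regularization and steplength are scheduled optimally.

**Proposition 4.1.** Let $c(\ell)=\ell^2$. For every sufficiently large integer $d$ there is a consistent linear problem with the following properties. Algorithm 2.2 attains $\mathbb Ef\le d^{-6}f(x_0)$ with budget $O(d^2\log d)$. Every strategy with a single fixed size needs budget $\Omega(d^3)$ for the same accuracy.

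*Proof.* Let the eigenvalues be $1$ once, $1/d$ with multiplicity $d$, $d^{-4}$ once, and $d^{-9}$ with multiplicity $d^5$. Let $y_{0,1}^2=1$ and $y_{0,d+2}^2=d^{-5}$, with all other components zero. We use $h=1$ and $\varepsilon=d^{-6}$.

Take $B=24e^8d^2$ and allow all sizes. Size 1 is adequate for index 1, and size $d$ is adequate for index $d+2$. Hence $\psi_1\le1/B$, $\psi_{d+2}\le d/B$ and $\Lambda(q)\le d^{-4}$. So $R(y_0)\le2d^{-4}/B=e^{-8}\varepsilon/12$, and Theorem 3.5 proves the first claim.

For the second claim, take $\mathcal L=\{\ell\}$. We may assume $\ell^2\le B\le d^3$. For large $d$ this implies $p(\ell)\ge\ell/d^3$.

If $\ell\le d/8$, then $\Lambda(4\ell)\ge1/2$. The size is not adequate for index $d+2$, so $R(y_0)\ge d^{-5}$.

If $\ell>d/8$, we use $\Lambda(4\ell)\ge d^{-4}/2$. The size is not adequate for any index above $d+2$, so $\Lambda(q)\ge d^{-4}$. Either $q=0$ and $R(y_0)\ge1$, or $R(y_0)\ge d^{-4}\ell/B\ge d^{-3}/(8B)$.

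A strategy that attains the required accuracy must have $R(y_0)\le2e^{14}d^{-6}$, by Theorem 3.4. For large $d$ this forces $B\ge d^3/(16e^{14})$. ∎

Next, we show that no later adaptation can compensate for a badly chosen first step.

**Proposition 4.2.** Fix a cost function satisfying Assumption 2.1, a size $\ell_0$ and a parameter $\mu_0\ge0$. There is a sequence of consistent linear problems along which $\mathrm{OPT}(\varepsilon')$ is bounded for each $\varepsilon'\in(0,1)$, and which has the following property. Among strategies that start with size $\ell_0$, parameter $\mu_0$ and $t_0=1$, the budget needed for $\mathbb Ef\le f(x_0)/30$ tends to infinity.

*Proof.* Put $a=1+\mu_0$. Let the eigenvalues be $a$ once and $a\ell_0/d$ with multiplicity $d\ge\ell_0$, and let $y_0=e_1$. Lemma 3.3(iv) with $j=1$ gives $\mathrm{OPT}(\varepsilon')\le c(\lceil\ell_0/\varepsilon'\rceil+2)$ for all $d$.

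Write the first row of $JM_0^T$ as $\sqrt a\,g^T$, and set $\zeta=\|g\|^2$. As $d\to\infty$, the Gram matrix of the other rows tends to $aI$ in probability. Hence
$$
\sum_{i\ge2}y_{1,i}^2\longrightarrow\frac{\zeta}{(\zeta+1+\mu_0/a)^2}\ge\frac\zeta{(\zeta+2)^2}.
$$
We have $\mathbb E\zeta=1$ and $\mathbb E\zeta^2\le3$. Jensen's inequality for the measure $\zeta\,d\mathbb P$ shows that the last expression has mean at least $1/25$.

In every later step, symmetry and $\operatorname{tr}P\le\ell_k$ give $\pi_i\le\ell_k/d$ for $i\ge2$. By Lemma 3.3(i), the step lowers the conditional expectation of $\sum_{i\ge2}y_i^2$ by at most $2\ell_k/d$. For any fixed budget, $\sum_k\ell_k$ is bounded independently of $d$. The expected final value of $\|y\|^2$ is therefore at least $1/25-o(1)$. ∎

Proposition 4.2 applies to the Gaussian, exact-solve versions of both rules in [1], when they start with a unit steplength and with fixed $\ell_0$ and $\mu_0$.

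## 5. Analysis for nonlinear residuals

For general nonlinear residuals one should not expect a comparison with a strategy that knows $F$, since it could aim its steplength at an arbitrarily narrow well. Lemmas 2.2 and 2.3 do not use linearity, however. They show that the restarted algorithm attains the best of a family of cost bounds indexed by the size.

**Assumption 5.1.** The Jacobian is Lipschitz continuous on $\mathbb R^n$ with constant $L_J$. There is $\sigma>0$ such that (2.3) holds with $\lambda=\sigma^2$ at every $x$ with $f(x)\le f(x_0)$.

The second condition holds, for example, if $\sigma_m(J(x))\ge\sigma$ on this level set. Let $\bar\Lambda(\ell)$ be the supremum of $\Lambda(\ell)$ over the level set, and define
$$
\kappa(\ell)=\frac{\bar\Lambda(\ell)+L_J(n+\ell)\|F(x_0)\|}{\ell\sigma^2}.
$$

**Theorem 5.2.** Let Assumptions 2.1 and 5.1 hold, let $\varepsilon\in(0,1)$, and let $L=\log(12/\varepsilon)$. The restarted algorithm returns a point with $f\le\varepsilon f(x_0)$ almost surely. For an absolute constant $C$, its expected cost is at most
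$$
C\,L\,\min_{\ell\ge\ell_{\min}}c(\ell)\big(L+\kappa(\ell)\big).
$$

*Proof.* Fix $\ell\ge\ell_{\min}$ with $\kappa(\ell)<\infty$, and let $T\ge10^{10}Lc(\ell)(L+\kappa(\ell))$. Let $\bar\ell\in[32\ell,64\ell)$ be of the form $2^j\cdot32\ell_{\min}$. Then $c(\bar\ell)\le T/(1000L)^2$, and $\rho=\rho(\bar\ell)$ satisfies $\rho\kappa(\ell)\le10^{-6}$.

Consider an iteration of size $\bar\ell$ with $F(x_k)\ne0$. Lemma 2.2(ii) applies with $\lambda=\sigma^2$. By (A.3) and Markov's inequality, $\|M'\|^2\le24(n+\ell)/\ell$ with probability at least $7/8$. Let $\widehat D$ be the model decrease for $M'$. With probability at least $1/4$, Step 2 of Algorithm 2.1 is thus reached with
$$
\widehat D\ge\rho\|F(x_k)\|^2,\qquad\widehat\mu\ge\frac{\sigma^2}{96\rho}\ge2L_J\|M'\|^2\|F(x_k)\|.
$$
By (2.2), $\|s_k\|^2\le\|M'\|^2\widehat D/\widehat\mu$. Therefore
$$
\|F(x_k+s_k)\|\le\sqrt{\|F(x_k)\|^2-\widehat D}+\frac{L_J}2\|s_k\|^2
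\le\|F(x_k)\|-\frac{\widehat D}{4\|F(x_k)\|}\le\Big(1-\frac\rho4\Big)\|F(x_k)\|,
$$
and the iteration is successful.

Every iteration of size $\bar\ell$ is thus reliable. In the absence of a false alarm, the size never exceeds $\bar\ell$, and the run ends with $f\le e^{-L}f(x_0)$. Lemma 2.3(iii) and (iv) complete the proof. ∎

## Appendix A

### A.1. Gaussian matrices

Let $G\in\mathbb R^{a\times b}$ have independent standard normal entries, and let $X$ be chi-squared with $d\ge5$ degrees of freedom. We use the following standard facts; see, for example, [8, Section 10 and Appendix A].
$$
\mathbb E(GG^T)^{-1}=\frac{I}{b-a-1}\qquad(b\ge a+2),\tag{A.1}
$$
$$
\mathbb EX^{-2}=\frac1{(d-2)(d-4)},\tag{A.2}
$$
$$
\mathbb E\|G\|^2\le(\sqrt a+\sqrt b)^2+1\le3(a+b).\tag{A.3}
$$
The last bound combines $\mathbb E\|G\|\le\sqrt a+\sqrt b$ with the Gaussian Poincaré inequality.

### A.2. Proof from Section 3

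*Proof of Lemma 3.3.* In the eigenbasis, $Y=JM^T$ has rows $\sqrt{\lambda_i/\ell}\,g_i^T$, where the $g_i\sim\mathcal N(0,I_\ell)$ are independent. The matrix in the statement is $P=Y(Y^TY+\mu I)^\dagger Y^T$.

(i) Let $j\ne i$. Replacing $g_j$ by $-g_j$ changes the sign of $P_{ij}$ and leaves the other entries in row $i$ unchanged. Hence $\mathbb EP_{ij}=0$, and all mixed terms in $\mathbb E(y_i^+)^2$ vanish.

For (ii) and (iii), set
$$
W=\Big(\ell\mu I+\sum_{l\ne i}\lambda_lg_lg_l^T\Big)^{-1},\qquad P'_j=\lambda_jg_j^TWg_j\quad(j\ne i).
$$
The inverse exists almost surely, because $\mu>0$ in (ii) and $r>4\ell$ in (iii). It is independent of $g_i$. The Sherman-Morrison formula gives
$$
P_{ii}\le\lambda_ig_i^TWg_i,\qquad P_{ij}=\frac{\sqrt{\lambda_i\lambda_j}\,g_i^TWg_j}{1+\lambda_ig_i^TWg_i},\qquad P_{jj}\le P'_j\le1.\tag{A.4}
$$

(ii) Since $W\preceq I/(\ell\mu)$, (A.4) and Jensen's inequality give
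$$
\mathbb EP_{ij}^2\le\frac{\lambda_i}{\ell\mu}\mathbb EP'_j\le\frac{\lambda_i}{\ell\mu}\,\mathbb E\frac{\lambda_j\|g_j\|^2}{\ell\mu+\lambda_j\|g_j\|^2}\le\frac{\lambda_i}{\ell\mu}\cdot\frac{\lambda_j}{\mu+\lambda_j}.
$$
The claim follows from (i).

(iii) Put $\gamma=\lambda_i/p$. We have $\sum_l\min\{\lambda_l/\gamma,1\}\ge4\ell$. This is clear if $\lambda_{4\ell}\ge\gamma$, and otherwise it follows from $\Lambda(4\ell)>4\ell\gamma$. Without the term $l=i$, the sum is still at least $2\ell+1$.

We can therefore decrease the numbers $\lambda_l$, $l\ne i$, to numbers in $[0,\gamma]$ with sum $(2\ell+1)\gamma$. The resulting vector is a convex combination of vectors with $2\ell+1$ entries equal to $\gamma$ and all other entries zero. The trace of the inverse is decreasing and convex on positive definite matrices, so (A.1) yields
$$
\lambda_i\,\mathbb E\operatorname{tr}W\le\frac{\lambda_i}{\gamma}\cdot\frac{\ell}{(2\ell+1)-\ell-1}=p.
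$$
In particular, $\pi_i\le p$ by (A.4).

Now condition on all the vectors except $g_i$. By symmetry, the matrix
$$
\mathbb E_{g_i}\Big[\frac{g_ig_i^T}{1+\lambda_ig_i^TWg_i}\Big]
$$
is diagonal in an eigenbasis of $W$. Its diagonal entries are at least $1-3\lambda_i\operatorname{tr}W$, because $1/(1+u)\ge1-u$. Using (A.4), we obtain
$$
\mathbb E[P_{ij}\,g_i^Tg_j]\ge\sqrt{\lambda_i/\lambda_j}\ \mathbb E\big[P'_j(1-3\lambda_i\operatorname{tr}W)\big]\ge\sqrt{\lambda_i/\lambda_j}\,(\pi_j-3p).
$$
Since $\mathbb E(g_i^Tg_j)^2=\ell$, the Cauchy-Schwarz inequality proves the claim.

(iv) Let $\widetilde s$ be the minimum-norm vector that annihilates the first $j$ components of $y+Y\widetilde s$. By (A.1),
$$
\mathbb E\|\widetilde s\|^2=\frac{\ell}{\ell-j-1}\sum_{i\le j}\frac{y_i^2}{\lambda_i}.
$$
The other rows of $Y$ are independent of $\widetilde s$. Hence
$$
\mathbb E\|y+Y\widetilde s\|^2=\sum_{i>j}y_i^2+\frac{\Lambda(j)}{\ell}\,\mathbb E\|\widetilde s\|^2,
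$$
and the Gauss-Newton step gives a residual that is no larger. ∎
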